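# Optimal Degree-Constrained Sparsifiers for Matching in Linear Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperedge degree constrained subgraph (HEDCS) of Hanguir and Stein keeps or drops an edge of a $d$-uniform hypergraph according to the sum of the degrees of its vertices. We ask whether the sum is the right quantity, and how good any sparse subgraph can be. Call a subgraph an $\alpha$-cover if it preserves the maximum matching within a factor $\alpha$, whatever edges are added later. For fixed $d$ and $\epsilon>0$ we prove:

- Replacing the sum by the $\ell_d$ norm gives a $(2-1/d+\epsilon)$-cover of constant degree for every weighted linear hypergraph. For fractional matchings, linearity is not needed.
- This is optimal: a $(2-1/d-\epsilon)$-cover may need $n^{1+\Omega(1/\log\log n)}$ edges. Without linearity, for all sufficiently large $d$, so may a $(2-\epsilon)$-cover.
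- The exact ratio of the original HEDCS, for fractional matchings and on linear hypergraphs, is $1+\frac12\sqrt{\lfloor d^2/4\rfloor}$. It is thus suboptimal for every $d\ge3$.

As an application, we obtain a 3-round $(2-1/d+\epsilon)$-approximation for maximum weight matching in linear hypergraphs in the massively parallel computation (MPC) model. It uses $\tilde O(\sqrt{nm})$ memory per machine and unrestricted local computation.

## 1 Introduction

When a graph is too large for one machine, a common remedy is to replace it by a sparse subgraph that can stand in for it. For matchings, the standard choice is the edge degree constrained subgraph (EDCS) of Bernstein and Stein [7, 8]. It loses a factor of about $3/2$, even after further edges are added [3], and no subgraph of near-linear size does better [13]. Hanguir and Stein [14] extended the EDCS to $d$-uniform hypergraphs. They showed that their HEDCS contains a fractional matching within a factor of about $d-1+1/d$ of the maximum matching, and they built a parallel algorithm on it.

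An EDCS tests an edge by adding two degrees, and an HEDCS tests it by adding $d$ degrees. In this paper we ask whether adding is still the right thing to do. It is not: the sum forces a loss of about $d/4$, while a different norm brings the loss below 2 and is optimal on linear hypergraphs.

More formally, $G$ is a $d$-uniform hypergraph with $n$ vertices and $m$ edges, which we identify with its edge set. Each edge has a weight $w_e>0$, equal to 1 in the unweighted case. We write $d_G(v)$ for the degree of $v$. The *codegree* of $G$ is the largest number of edges through two distinct vertices, and $G$ is *linear* if its codegree is at most 1. For $x:G\to\mathbb R_{\ge0}$, let $x(v)=\sum_{e\ni v}x_e$ and $w(x)=\sum_e w_ex_e$. We call $x$ a *fractional matching* if $x(v)\le1$ for all $v$. The maximum weights of a matching and of a fractional matching are $\mu(G)$ and $\mu_f(G)$.

A subgraph $H\subseteq G$ is an *$\alpha$-cover* of $G$ if
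$$\mu(G\cup F)\le\alpha\cdot\mu(H\cup F)$$
for every $d$-uniform hypergraph $F$, which may have new vertices. *Fractional covers* are defined in the same way with $\mu_f$. This is a multiplicative variant of the matching covers of [13]. A cover yields a *one-way protocol*: Alice holds $G$ and sends $H$, and Bob holds $F$ and outputs a matching. Since $\mu(G\cup F)\le\mu(G)+\mu(F)$, a maximum matching of $G$ is always a 2-cover.

In the MPC model, the edges are spread over machines of memory $s$. In each round a machine computes without restriction and exchanges at most $s$ words. As in [14], the final computation counts as a round. Throughout, hidden constants may depend on $d$ and $\epsilon$.

## 2 Our contribution and results

Our main result concerns a new subgraph, the $\ell_d$-HEDCS (Definition 4.1). It is found by inserting and deleting single edges according to a local rule. Its maximum degree is at most a parameter $\beta$, whatever the weights.

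**Theorem 4.2 (restated informally).** *For a large enough constant $\beta$, an $\ell_d$-HEDCS of any weighted hypergraph is a fractional $(2-1/d+\epsilon)$-cover. If the hypergraph has bounded codegree, it is also a $(2-1/d+\epsilon)$-cover.*

Because the rule is local, a machine can apply it to edges that played no part in building the subgraph. This gives a parallel algorithm.

**Theorem 4.7 (restated informally).** *In 3 MPC rounds with memory $\tilde O(\sqrt{nm})$, one can compute with high probability a $(2-1/d+\epsilon)$-approximate maximum weight matching of a linear hypergraph. The last machine uses exhaustive search.*

Our second result determines what the sum of degrees can achieve. Let $\rho_d=1+\frac12\sqrt{\lfloor d^2/4\rfloor}$.

**Theorem 5.1 (restated informally).** *As $\beta\to\infty$ and $\beta^-/\beta\to1$, the worst-case ratio of an HEDCS tends to $\rho_d$, both for fractional matchings in unweighted hypergraphs and for matchings in unweighted linear hypergraphs.*

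Our third result shows that the ratio $2-1/d$ cannot be improved, and that the codegree assumption cannot be dropped.

**Theorem 6.1 (restated informally).** *Beating $2-1/d$ on linear hypergraphs requires covers with $n^{1+\Omega(1/\log\log n)}$ edges, and one-way protocols with as many bits. There is an absolute constant $d_0$ such that, for $d\ge d_0$, the same holds for beating 2 on general hypergraphs.*

Table 1 compares these results with earlier bounds.

| Setting | Earlier upper bound | This paper |
|---|---|---|
| HEDCS, fractional matchings | $d-1+1/d$ [14] | exactly $\rho_d$ |
| Best near-linear cover, linear hypergraphs | 2 | exactly $2-1/d$ |
| Best near-linear cover, all hypergraphs, $d\ge d_0$ | 2 | exactly 2 |
| Subgraph found in 3 MPC rounds, linear hypergraphs | $(d-1+1/d)^2$ [14] | $2-1/d$, with weights |

*Table 1: Approximation ratios for $d\ge3$, omitting $\epsilon$.*

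**Our techniques.** For the upper bound, we replace the missing edges of an optimal solution by a thinly spread fractional solution on $H$. With the exponent $d$, the AM–GM inequality shows that this overloads each vertex by at most $1-1/d$. We then discard a random part of the remaining optimal edges, an idea from [8, 14], and round with the Pippenger–Spencer theorem.

The lower bound for linear hypergraphs extends the Ruzsa–Szemerédi construction of [12, 13]. For general hypergraphs, we encode that construction with a PCP of proximity. This forces every large matching to commit to one codeword, and no codeword suits both Bob's edges and the edges that Alice can afford to send.

## 3 Related Work

**Matching covers in graphs.** Goel, Kapralov and Khanna [13] proved that $3/2$ is the optimal one-way ratio for bipartite graphs with near-linear communication. Assadi and Bernstein [3] attained $3/2+\epsilon$ in general graphs with the EDCS. Bernstein, Dudeja and Langley [6] attained it with weights, by a reduction to the unweighted case. The ratio in Theorem 4.2 is therefore already known for $d=2$. Huang and Sellier [16] defined a different weighted EDCS, with ratio about $2-1/(2W)$ for integer weights up to $W$. For single-pass streams, as opposed to two parties, greedy was recently shown to be optimal [4].

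**Hypergraph matching on large inputs.** The closest work is [14], which lists weights, and ratios better than $d$ in the MPC model, as open directions. Theorem 4.7 addresses both for linear hypergraphs. Later MPC [9] and semi-streaming [22] algorithms handle general hypergraphs efficiently, with ratios that grow with $d$. We know of no earlier cover with ratio below 2 for any $d\ge3$.

## 4 A $(2-1/d)$-cover using the $\ell_d$ norm

In this section we define the new subgraph, show that it exists, and prove that it is a cover. For an edge $e$, a subgraph $H$ and a function $D$ on the vertices, write
$$c_e=w_e^{1/d},\qquad D_H(v)=\sum_{e\in H:\,e\ni v}c_e,\qquad \|D\|_e=\Big(\sum_{v\in e}D(v)^d\Big)^{1/d}.$$
In the unweighted case, $D_H(v)$ is the degree of $v$ in $H$.

**Definition 4.1.** For $\beta>4$, a subgraph $H\subseteq G$ is an *$\ell_d$-HEDCS$(G,\beta)$* if:

- (P1) every $e\in H$ satisfies $\|D_H\|_e\le\beta c_e$;
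- (P2) every $e\in G\setminus H$ satisfies $\|D_H\|_e\ge(\beta-4)c_e$.

**Theorem 4.2.** *Let $d\ge2$, and let $H$ be an $\ell_d$-HEDCS$(G,\beta)$.*

1. *$H$ is a fractional $(2-1/d)(1-4/\beta)^{-d}$-cover of $G$.*
2. *For every $\epsilon>0$ there is $\beta_0=\beta_0(d,\epsilon)$ such that, if $G$ has codegree at most $\Delta$ and $\beta\ge\beta_0\Delta$, then $H$ is a $(2-1/d+\epsilon)$-cover of $G$.*

We first establish existence with a potential function, as in [2, 7, 14].

**Lemma 4.3.** *Every $G$ contains an $\ell_d$-HEDCS$(G,\beta)$, which can be found with at most $2\beta^dm(w_{\max}/w_{\min})^{1+1/d}$ insertions and deletions. Every $\ell_d$-HEDCS$(G,\beta)$ has maximum degree at most $\beta$.*

*Proof.* Start from $H=\emptyset$. As long as possible, delete an edge that violates (P1) or insert one that violates (P2). Let $\tau=\beta-2$ and
$$\Phi(H)=\tau^d\sum_{e\in H}c_e^{d+1}-\frac1{d+1}\sum_vD_H(v)^{d+1}.$$
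For $e\notin H$ we have
$$\Phi(H+e)-\Phi(H)=c_e\int_0^1\big(\tau^dc_e^d-\|D_H+sc_e\|_e^d\big)\,ds.$$
As $s$ goes from 0 to 1, the norm increases from $\|D_H\|_e$ to $\|D_{H+e}\|_e$. By the triangle inequality, the increase is at most $d^{1/d}c_e<\frac32c_e$.

If $e$ violates (P2) in $H$, the norm stays below $(\tau-\frac12)c_e$. If $e$ violates (P1) in $H+e$, it stays above $(\tau+\frac12)c_e$. Hence each step raises $\Phi$ by at least $c_e^{d+1}/2$. Since $\Phi$ starts at 0 and never exceeds $\beta^dm\,w_{\max}^{1+1/d}$, the bound on the number of steps follows.

If $e$ is the lightest edge of $H$ at $v$, then $d_H(v)c_e\le D_H(v)\le\beta c_e$ by (P1). ∎

The proof of Theorem 4.2 goes through the following property, which we will also use in Section 5. We say that $H\subseteq G$ has the *$(a,\theta,\zeta)$-replacement property* if, for every fractional matching $x$ of $G\setminus H$, there is $z:H\to[0,\zeta]$ such that
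$$w(z)\ge\theta\,w(x)\qquad\text{and}\qquad z(v)\le a+x(v)\ \text{ for all }v.$$

**Lemma 4.4.** *An $\ell_d$-HEDCS$(G,\beta)$ has the $\big(1-1/d,\ (1-4/\beta)^d,\ d/\beta\big)$-replacement property.*

*Proof.* Let $b_v=D_H(v)/\beta$ and $\theta=(1-4/\beta)^d$. Then $\sum_{v\in e}b_v^d$ is at most $w_e$ for $e\in H$, and at least $\theta w_e$ for $e\in G\setminus H$. Given $x$, define
$$z_e=\frac{c_e}{\beta w_e}\sum_{v\in e}x(v)\,b_v^{d-1}\qquad(e\in H).$$
Since $b_v\le c_e$ for $v\in e\in H$, we have $z_e\le d/\beta$. Exchanging sums twice gives
$$w(z)=\sum_vx(v)b_v^d=\sum_{e\in G\setminus H}x_e\sum_{v\in e}b_v^d\ge\theta\,w(x).$$

Now fix $u\in e\in H$. By AM–GM, $b_ub_v^{d-1}\le\frac1db_u^d+\frac{d-1}db_v^d$. Summing over the $d-1$ vertices $v\in e\setminus\{u\}$, we get
$$b_u\sum_{v\in e\setminus\{u\}}b_v^{d-1}\le\frac{d-1}d\sum_{v\in e}b_v^d\le\Big(1-\frac1d\Big)w_e.$$
Also $x(u)b_u^d\le x(u)w_e$, and $x(v)\le1$ for all $v$. Therefore
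$$z_e\le\frac{c_e}{\beta b_u}\Big(1-\frac1d+x(u)\Big).$$
The factors $c_e/(\beta b_u)$ sum to 1 over the edges of $H$ at $u$, so $z(u)\le1-1/d+x(u)$. ∎

To pass to integral matchings we need a rounding lemma, proved in Appendix A.1.

**Lemma 4.5.** *For every $d$ and $\epsilon\in(0,1)$ there is $\delta=\delta(d,\epsilon)>0$ with the following property. Let $1/3\le q<1$, let $B$ be a matching, and let $y$ be a fractional matching of $H$. Suppose that $y(v)\le q$ for every $v$ covered by $B$, and that $\sum_{e\supseteq\{u,v\}}y_e\le\delta$ for all $u\ne v$. Then*
$$\mu(H\cup B)\ge(1-q)\,w(B)+(1-\epsilon)\,w(y).$$

**Lemma 4.6.** *Let $H\subseteq G$ have the $(a,\theta,\zeta)$-replacement property, with $a\ge1/2$ and $0<\theta\le1$. Then $H$ is a fractional $\frac{1+a}\theta$-cover. If $G$ has codegree at most $\delta(d,\epsilon)/\zeta$, then $H$ is also a $\frac{1+a}{(1-\epsilon)\theta}$-cover.*

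*Proof.* Write an optimal fractional matching of $G\cup F$ as $x+x'$, where $x$ is its restriction to $G\setminus H$. Let $z$ replace $x$. Then
$$z(v)+x'(v)\le a+x(v)+x'(v)\le1+a.$$
So $(z+x')/(1+a)$ is a fractional matching of $H\cup F$, of weight at least $\theta\mu_f(G\cup F)/(1+a)$.

For the second claim, take instead $x+x'$ to be a maximum weight matching of $G\cup F$, and let $B$ be the support of $x'$. Put $y=z/(1+a)$ and $q=a/(1+a)\ge1/3$. Then $y$ is a fractional matching. We have $x(v)=0$, and hence $y(v)\le q$, on the vertices of $B$. The codegree bound gives the condition on pairs. By Lemma 4.5,
$$\mu(H\cup F)\ge\frac{w(B)+(1-\epsilon)\theta\,w(x)}{1+a}\ge\frac{(1-\epsilon)\theta}{1+a}\,\mu(G\cup F).\qquad∎$$

*Proof of Theorem 4.2.* Combine Lemmas 4.4 and 4.6. For part 2, choose $\epsilon'$ small and then $\beta_0\ge d/\delta(d,\epsilon')$ large, so that $(2-1/d)(1-4/\beta_0)^{-d}/(1-\epsilon')\le2-1/d+\epsilon$. ∎

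### 4.1 Constructing a cover in the MPC model

We combine filtering [19] with Bernstein's idea of collecting the edges that violate (P2) [5]. We may assume $m\ge n$. There are $\lceil\sqrt{m/n}\rceil$ machines, each starting with an arbitrary set of $O(\sqrt{nm})$ edges.

> **Algorithm 1: Norm-Filtering**
> 1. Each machine samples its edges independently with probability $p=\sqrt{n/m}$, and sends the sampled edges to all machines.
> 2. All machines compute the same $\ell_d$-HEDCS $H$ of the sample, running Lemma 4.3 deterministically. Each sends to machine 1 its edges outside $H$ that violate (P2). Let $U$ be the set of these edges.
> 3. Machine 1 outputs a maximum weight matching of $H\cup U$.

**Theorem 4.7.** *Let $G$ be a weighted linear hypergraph and let $\beta=\beta_0(d,\epsilon)$. Norm-Filtering computes a $(2-1/d+\epsilon)$-approximate maximum weight matching in 3 MPC rounds. With high probability it uses $O(\sqrt{nm}\log n)$ words per machine.*

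*Proof.* By the definition of $U$, the subgraph $H$ is an $\ell_d$-HEDCS$(G\setminus U,\beta)$. Theorem 4.2 with $F=U$ gives the approximation ratio.

By the Chernoff bound, with high probability each machine samples $O(n)$ edges. It then sends and receives $O(\sqrt{nm})$ edges in the first round.

It remains to bound $|U|$. There are at most $(m+1)^{\beta n/d}\le n^{\beta n}$ subgraphs $H'\subseteq G$ of maximum degree at most $\beta$. For each, let $U(H')$ be the set of edges of $G\setminus H'$ that violate (P2) with respect to $H'$. If $|U(H')|\ge2\beta n\ln n/p$, the sample avoids $U(H')$ with probability at most $n^{-2\beta n}$. The sample does avoid $U(H)=U$. By a union bound, $|U|<2\beta\sqrt{nm}\ln n$ except with probability $n^{-\beta n}$. ∎

## 5 The exact ratio of the HEDCS

In this section all hypergraphs are unweighted. Recall from [14] that $H$ is an HEDCS$(G,\beta,\beta^-)$ if $\sum_{v\in e}d_H(v)$ is at most $\beta$ for $e\in H$, and at least $\beta^-$ for $e\in G\setminus H$.

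**Theorem 5.1.** *Let $d\ge2$, $\epsilon>0$ and $\rho_d=1+\frac12\sqrt{\lfloor d^2/4\rfloor}$.*

1. *For $0\le\lambda<1/3$, every HEDCS$(G,\beta,(1-\lambda)\beta)$ is a fractional $\frac{\rho_d}{1-3\lambda}$-cover. If $G$ is linear and $\beta$ is large in terms of $d$ and $\epsilon$, it is also a $(1+\epsilon)\frac{\rho_d}{1-3\lambda}$-cover.*
2. *For all large integers $\beta$, some linear $G$ has an HEDCS$(G,\beta,\beta)$ $H$ with $\mu(G)\ge(\rho_d-\epsilon)\mu_f(H)$.*

Note that $\rho_3=1+1/\sqrt2>5/3$, and that $\rho_d\ge2$ for $d\ge4$. So $\rho_d>2-1/d$ for every $d\ge3$.

*Proof.* Let $j=\lfloor d/2\rfloor$, $k=\lceil d/2\rceil$, $r=\sqrt j+\sqrt k$ and $a=\frac12\sqrt{jk}=\rho_d-1$. Then $r^2=d+4a$. Since $4a\ge d-1$, we have $r^2/(4a)\le3$. No integer lies strictly between $j$ and $k$, so every integer $0\le i\le d$ satisfies
$$0\le r\sqrt i-i=\sqrt{jk}-(\sqrt i-\sqrt j)(\sqrt i-\sqrt k)\le2a.\tag{1}$$

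*Part 1.* By Lemma 4.6, it suffices to prove the $(a,\,1-3\lambda,\,3d/\beta)$-replacement property. Let $y_v=d_H(v)/\beta$. In place of the function $\phi$ of [8, 14], we use
$$\phi(y)=\min\Big\{1,\ \max\Big\{0,\frac{r^2y-1}{4a}\Big\}\Big\}.$$
Given a fractional matching $x$ of $G\setminus H$, set $z_e=\sum_{v\in e}x(v)\phi(y_v)/d_H(v)$ for $e\in H$. Since $\phi(y)\le3y$, we have $z_e\le3d/\beta$.

For $e\in G\setminus H$, either $\phi(y_v)=1$ for some $v\in e$, or
$$\sum_{v\in e}\phi(y_v)\ge\frac{r^2(1-\lambda)-d}{4a}\ge1-3\lambda.$$
As $\phi(0)=0$, it follows that $w(z)=\sum_vx(v)\phi(y_v)\ge(1-3\lambda)w(x)$.

Now fix a vertex $u$. The terms with $v=u$ contribute at most $x(u)$ to $z(u)$. There are $\beta y_u$ edges of $H$ at $u$, so it suffices to show that each such edge $e$ satisfies
$$y_u\sum_{v\in e\setminus\{u\}}\frac{\phi(y_v)}{y_v}\le a.$$
Suppose that $i\ge1$ terms of this sum are nonzero, and let $\sigma$ be the sum of their values $y_v$. Then $y_u\le1-\sigma$. By Cauchy–Schwarz, the reciprocals of these $y_v$ sum to at least $i^2/\sigma$. Using AM–GM and then (1), the left side is at most
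$$\frac{1-\sigma}{4a}\Big(r^2i-\frac{i^2}\sigma\Big)\le\frac{(r\sqrt i-i)^2}{4a}\le a.$$

*Part 2.* For $i\in\{j,k\}$, let $p_i=\lceil\beta/(r\sqrt i)\rceil$ and $h_i=\beta-ip_i-d$, which is positive for large $\beta$. Take a matching $M$ of $N=h_jh_k$ edges, and split each edge into a first part of size $j$ and a second part of size $k$.

Treat the first parts and the second parts separately, writing $i$ for their size. Create $p_i$ edges through each part, and divide the resulting $Np_i$ edges into groups of $h_i$. Add to the edges of each group a common new vertex, its *hub*. Complete each edge to size $d$ with private new vertices. Finally, attach to each hub one pendant edge whose other $d-1$ vertices are new.

Let $H$ consist of all these edges, and let $G=H\cup M$. Every edge of $H$ has degree sum at most $\beta$. Every edge of $M$ has degree sum $jp_j+kp_k\ge\beta$. So $H$ is an HEDCS$(G,\beta,\beta)$.

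The set $S$ of hubs meets every edge of $H$, so $\mu_f(H)\le|S|$. The pendant edges together with $M$ show that $\mu(G)\ge|S|+N$. As $\beta\to\infty$, we have $p_i/h_i\to1/\big(\sqrt i(r-\sqrt i)\big)=1/(2a)$. Hence $N/|S|\to a$.

To make the example linear and remove parallel edges, take a large prime $P$. Label the vertices, and separately the edges, by distinct elements of $\mathbb Z_P$. On the vertex set $V\times\mathbb Z_P$, replace the edge $e$ with label $\ell$ by the $P$ disjoint edges $\{(v,\xi+\ell v):v\in e\}$, for $\xi\in\mathbb Z_P$. Two vertices of an edge determine $\ell$ and $\xi$, so the result is linear. Degrees are unchanged, and both $|S|$ and the size of the matching are multiplied by $P$. ∎

## 6 Lower bounds for arbitrary covers

**Theorem 6.1.** *There is an absolute constant $d_0$ such that the following holds for every fixed $0<\epsilon<1/2$ and infinitely many $n$.*

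1. *For every $d\ge2$, there is an unweighted linear $d$-uniform hypergraph on $n$ vertices in which every $(2-1/d-\epsilon)$-cover, integral or fractional, has $n^{1+\Omega(1/\log\log n)}$ edges.*
2. *For every $d\ge d_0$, there is an unweighted $d$-uniform hypergraph on $n$ vertices in which every $(2-\epsilon)$-cover has $n^{1+\Omega(1/\log\log n)}$ edges.*

*In both settings, a randomized one-way protocol that finds a matching with the stated ratio, with probability $2/3$, must send $n^{1+\Omega(1/\log\log n)}$ bits.*

Both parts are proved by constructing the following object.

**Definition 6.2.** For $1<\alpha\le2$, an *$(\alpha,K,t)$-hard family* consists of $t$ pairs of matchings $(M_u,B_u)$ such that, for every $u$:

- (H1) $|B_u|=K$, $(\alpha-1)K\le|M_u|\le K$, and $M_u$ and $B_u$ cover disjoint vertex sets;
- (H2) $\mu\big(B_u\cup\bigcup_{u'\ne u}M_{u'}\big)=K$.

We use two lemmas, proved in Appendices A.2 and A.3. The first follows the argument of [13]. The second adapts the construction of [12, 13].

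**Lemma 6.3.** *Given an $(\alpha,K,t)$-hard family, let $G=\bigcup_uM_u$ and $0<\epsilon<\alpha-1$. Every $(\alpha-\epsilon)$-cover of $G$ has at least $\epsilon Kt/2$ edges. The same holds for fractional covers if (H2) holds with $\mu_f$. Every randomized one-way $(\alpha-\epsilon)$-approximation protocol sends at least $\epsilon^2Kt/384-t-3$ bits, even if Alice holds a subgraph of $G$ and Bob holds some $B_u$.*

**Lemma 6.4.** *Fix $d\ge2$ and $\eta=1/h$ for an integer $h\ge2$. For infinitely many $N$ there are a set $X$ of size $dN$, a number $t$ with $N^{\Omega(1/\log\log N)}\le t\le N$, perfect matchings $E_1,\dots,E_t$ of $X$ by $d$-element edges, and sets $S_1,\dots,S_t\subseteq X$ of size $(1+\eta)N$ such that:*

1. *the $E_u$ share no edge, and their union is linear;*
2. *$S_u$ is a union of edges of $E_u$;*
3. *for $u'\ne u$, every edge of $E_{u'}$ meets $S_u$, and if $d=3$ it is not contained in $S_u$.*

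### 6.1 Linear hypergraphs

*Proof of Theorem 6.1, part 1.* Apply Lemma 6.4 with $\eta\le\epsilon/2$, and let $K=(1+\eta)N$. Let $M_u$ consist of the $N-K/d$ edges of $E_u$ that avoid $S_u$. Then $(1-1/d-\eta)K\le|M_u|\le K$.

Let $B_u$ consist of $K$ disjoint edges, each containing one vertex of $S_u$ and $d-1$ vertices from a fixed pool of $(d-1)K$ new vertices. The set $S_u$ meets every edge of $B_u$, and every edge of $M_{u'}$ for $u'\ne u$. So (H2) holds even with $\mu_f$.

This is a $(2-1/d-\eta,\,K,\,t)$-hard family on $n=\Theta(K)$ vertices, and every $G\cup B_u$ is linear. Now apply Lemma 6.3 with $\epsilon/2$. ∎

### 6.2 General hypergraphs

In this subsection, all constants are absolute until the edges are padded to size $d$. We use two known tools.

The first is a family of bounded-degree *expanders* of every size, with parallel edges allowed. In an expander, every set $R$ of at most half the vertices has at least $|R|$ outgoing edges.

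The second is Dinur's assignment tester [10], a PCP of proximity. There are a finite alphabet $\Sigma\supseteq\{0,1\}$ and a constant $\rho>0$ with the following property. Every satisfiable Boolean circuit with input set $X$ can be turned into polynomially many two-variable constraints, on the Boolean variables $X$ and further variables over $\Sigma$, such that:

- every accepted input extends to an assignment satisfying all constraints;
- an assignment whose restriction to $X$ has relative distance $\gamma$ from the accepted inputs violates at least a $\rho\gamma$ fraction of the constraints.

**Tests and probes.** Apply Lemma 6.4 with $d=3$ and $\eta=1/2$, and let $\chi_u\in\{0,1\}^X$ be the indicator of $S_u$. On each edge of $E_u$, the word $\chi_u$ is constant and every other $\chi_{u'}$ is not.

Apply the tester to a circuit of size $O(t|X|)$ that accepts exactly $\chi_1,\dots,\chi_t$. Repeat each constraint $N$ times. The number of constraints is then $L=\kappa N$ for an integer $\kappa$, and $L\le N^{O(1)}$.

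We now use expander replacement [20]. Give each variable one *copy* for each of its occurrences in a constraint. Give each $x\in X$ a further $\kappa$ *probe copies* $x^1,\dots,x^\kappa$. A copy has the same range of values as its variable.

The *tests* are the $L$ constraints, each applied to its own copies, together with equality tests along an expander on the copies of each variable. There are $O(L)$ copies and $O(L)$ tests, and each copy is in $O(1)$ tests. Divide the tests into groups $T_1,\dots,T_L$ of size $O(1)$. Each $\chi_u$ yields an assignment $A_u$ to the copies that passes all tests.

For each $u$, the triples $\{x^i:x\in e\}$, with $e\in E_u$ and $i\in[\kappa]$, form $L$ disjoint sets. We call them *probes* and number them $\pi_{u,1},\dots,\pi_{u,L}$. By the choice of the $\chi_u$,
$$A_u\text{ and }A_{u'}\text{ differ somewhere on }\pi_{u,i}\text{, for all }i\text{ and all }u'\ne u.\tag{2}$$

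**Claim 6.5.** *There is a constant $C$ with the following property. If an assignment $A$ to the copies passes all tests outside $\bigcup_{i\in R}T_i$, then for some $u^*$ it differs from $A_{u^*}$ on at most $C|R|$ probe copies.*

*Proof.* Suppose that $A$ fails $f=O(|R|)$ tests. Let $\bar A$ give each variable the most frequent value among its copies. Any other value is taken by at most half of those copies, so by expansion at most $2f$ copies in total disagree with $\bar A$. Hence $\bar A$ violates at most $3f$ of the $L$ constraints.

It follows that $\bar A$ differs from some $\chi_{u^*}$ on at most $3f|X|/(\rho L)$ variables of $X$. Since $\kappa|X|=3L$, these variables have at most $9f/\rho$ probe copies. So $A$ and $A_{u^*}$ differ on at most $2f+9f/\rho$ probe copies. ∎

**The hypergraph.** We amplify Claim 6.5 with an expander on $[L]$, in the spirit of [1]. Let $\Gamma(R)$ be the set of indices within a fixed distance of $R$. We choose this distance to be a constant large enough that
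$$|\Gamma(R)|\ge\min\{C|R|,\ L/2\}\qquad\text{for all }R\subseteq[L].\tag{3}$$
Let $Z_i$ be the set of copies that occur in the tests of the groups $T_{i'}$ with $i'\in\Gamma(\{i\})$. Each $Z_i$ has size $O(1)$, and each copy lies in $O(1)$ of the sets $Z_i$.

There are two *sides* $\sigma\in\{0,1\}$. The *slots* of a copy $y$ are the pairs $(\sigma,i)$ with $y\in Z_i$, together with the two pairs $(\sigma,*)$. We encode agreement by disjointness, using a partition system as in [11, 15]. For each copy $y$, create one vertex for every function $g$ from $\Sigma$ to the slots of $y$. For a slot $s$ and a value $a$, let $Q(y,s,a)$ be the set of those vertices with $g(a)=s$. Then
$$Q(y,s,a)\cap Q(y,s',a')=\emptyset\iff a=a'\text{ and }s\ne s'.\tag{4}$$

For a side $\sigma$, a *label* $u$ and an index $i\in[L]$, define
$$e(\sigma,u,i)=\bigcup_{y\in Z_i}Q\big(y,(\sigma,i),A_u(y)\big)\ \cup\bigcup_{y\in\pi_{u,i}}Q\big(y,(\sigma,*),A_u(y)\big).$$
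We say that this edge *reads* the copies in $Z_i\cup\pi_{u,i}$ with the values of $A_u$. Its size is less than an absolute constant $d_0$.

For $d\ge d_0$, pad the edge to size $d$ with an initial segment of a list of $d$ new vertices reserved for $(\sigma,i)$. Edges with the same side and index then intersect. The number of vertices is $n=\Theta(L)$. Put
$$M_u=\{e(0,u,i):i\in[L]\},\qquad B_u=\{e(1,u,i):i\in[L]\}.$$

*Proof of Theorem 6.1, part 2.* We show that these matchings form a $(2,L,t)$-hard family. Since $N\le L\le N^{O(1)}$, we have $t=n^{\Omega(1/\log\log n)}$, and the theorem then follows from Lemma 6.3.

The $2L$ edges of $M_u\cup B_u$ all read the values of $A_u$, and no two of them use the same slot of a copy. By (4) they are pairwise disjoint, which gives (H1).

For (H2), consider a matching made of edges $e(0,u_i,i)$ for $i\in I$, with all $u_i\ne u$, and edges $e(1,u,i)$ for $i\in J$. Suppose that $|I|+|J|>L$.

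By (4), any two of these edges agree on every copy that both read. So some assignment $A$ agrees with all of them. Every test in a group indexed by $\Gamma(I\cup J)$ is read entirely by one of the edges, so $A$ passes it.

Let $R=[L]\setminus\Gamma(I\cup J)$. By the symmetry of distances, $\Gamma(R)$ avoids $I\cup J$. Hence $|\Gamma(R)|\le L-\max\{|I|,|J|\}$, which is less than both $L/2$ and $\min\{|I|,|J|\}$. By (3), $C|R|<\min\{|I|,|J|\}$. Claim 6.5 now gives $u^*$ such that $A$ and $A_{u^*}$ differ on fewer than $\min\{|I|,|J|\}$ probe copies.

If $u^*=u$, consider the edges on side 0, and otherwise consider those on side 1. In either case we have at least $\min\{|I|,|J|\}$ edges on one side $\sigma$, all with labels different from $u^*$. By (2), the probe of each contains a copy on which $A$ and $A_{u^*}$ differ. These probes are pairwise disjoint by (4), because they all use the slot $(\sigma,*)$. This is a contradiction, so (H2) holds. ∎

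## 7 Conclusion

We have shown that the $\ell_d$ norm of the degrees gives optimal near-linear covers for linear hypergraphs and for fractional matchings, while the sum of the degrees loses a factor of about $d/4$. For general hypergraphs of large uniformity, no near-linear cover improves on a single maximum matching by a constant.

We have not determined the best ratio for general hypergraphs with $3\le d<d_0$, where it lies between $2-1/d$ and 2. We have also made no attempt to optimize $d_0$. In particular, it remains open whether every 3-uniform hypergraph has a $(5/3+\epsilon)$-cover of linear size. Our lower bounds concern one-way communication, so it would also be interesting to know whether three MPC rounds can beat $2-1/d$ on linear hypergraphs.

## A Omitted proofs

### A.1 Proof of Lemma 4.5

We use the theorem of Pippenger and Spencer [21] in the form due to Kahn [17]; see [18, Section 2.1] for the version with parallel edges. For all $d$ and $\gamma>0$ there is $\delta'>0$ such that every $d$-uniform multi-hypergraph with degrees at most $N$ and codegree at most $\delta'N$ can be partitioned into at most $(1+\gamma)N$ matchings.

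Let $y'$ be a fractional matching that puts total value at most $\delta'$ on every pair of vertices. Take $\lfloor Ny'_e\rfloor$ copies of each edge, keep the heaviest matching of the partition, and let $N\to\infty$. This shows that the support of $y'$ contains a matching of weight at least $w(y')/(1+\gamma)$.

Now *release* each edge of $B$ independently with probability $q$. An edge $e\in H$ is *alive* if all the $k_e\le d$ edges of $B$ that it meets are released. Set $Y_e=y_eq^{-k_e}$ if $e$ is alive, and $Y_e=0$ otherwise. Then $\mathbb E[Y_e]=y_e$ and $Y_e\le3^dy_e$. Let $\kappa=3^dd^2\delta$, and take $\delta$ small enough that $\kappa\le1$.

Fix $v\in e\in H$, and condition on $e$ being alive. Call two edges of $H$ through $v$ *linked* if both meet some edge of $B$ that does not contain $v$. Any edge linked to a given edge contains $v$ and one of at most $d^2$ other vertices. So these edges have total $y$-value at most $d^2\delta$, and their total $Y$-value is always at most $\kappa$. In particular, the edges linked to $e$ contribute at most $\kappa$ to $Y(v)$.

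Consider the remaining edges $e'\ni v$. The conditional mean of $Y_{e'}$ is $y_{e'}/q$ if $B$ covers $v$, and $y_{e'}$ otherwise. In both cases these means sum to at most 1. The variables of unlinked edges are conditionally independent, so the variance of the sum is at most $\sum_{e'}\kappa\,\mathbb E[Y_{e'}\mid e\text{ alive}]\le\kappa$. By Chebyshev's inequality,
$$\Pr\big[Y(v)>1+2\kappa^{1/3}\ \big|\ e\text{ alive}\big]\le\kappa^{1/3}.$$

Set $Y$ to zero on every edge containing a vertex with $Y(v)>1+2\kappa^{1/3}$, and divide by $1+2\kappa^{1/3}$. The result $y'$ is a fractional matching on the alive edges. It puts value at most $3^d\delta$ on every pair, and
$$\mathbb E[w(y')]\ge\frac{1-d\kappa^{1/3}}{1+2\kappa^{1/3}}\,w(y).$$

Take $\gamma=\epsilon/2$ and $\delta$ small enough. Then the alive edges contain a matching of expected weight at least $(1-\epsilon)w(y)$. This matching avoids the unreleased edges of $B$, whose expected weight is $(1-q)w(B)$. The union of the two matchings proves the lemma. ∎

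### A.2 Proof of Lemma 6.3

The $M_u$ share no edge, since an edge of $M_u\cap M_{u'}$ could be added to $B_u$, contradicting (H2). By (H1) and (H2), an $(\alpha-\epsilon)$-cover $H$ satisfies
$$\alpha K\le\mu(G\cup B_u)\le(\alpha-\epsilon)\big(K+|H\cap M_u|\big).$$
Thus $|H\cap M_u|\ge\epsilon K/2$ for every $u$. The fractional case is identical.

For protocols, give Alice the hypergraph $G'$ obtained by deleting each edge of $G$ independently with probability $\epsilon/24$. Give Bob $B_u$ for a uniformly random $u$. By Markov's inequality, $\mu(G'\cup B_u)\ge(\alpha-\epsilon/2)K$ with probability at least $11/12$. In that case a correct output has at least $(1+\epsilon/4)K$ edges, and by (H2) at least $\epsilon K/4$ of them are in $M_u$.

Call $u$ *good* if Bob's output on $B_u$ includes at least $\epsilon K/4$ edges of $M_u$, and all its edges from $M_u$ belong to $G'$. We can fix the protocol's coins so that $u$ is good with probability at least $1/2$. Then, with probability at least $1/3$ over $G'$, at least $t/4$ values of $u$ are good.

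A message and a set of at least $t/4$ good values determine at least $\epsilon Kt/16$ distinct edges that must all lie in $G'$. For a fixed message and set, this has probability at most $e^{-\epsilon^2Kt/384}$. If messages have at most $b$ bits, a union bound gives $1/3\le2^{b+1+t}e^{-\epsilon^2Kt/384}$, and the bound on $b$ follows. ∎

### A.3 Proof of Lemma 6.4

Let $b=2dh$, and let $W$ be a large multiple of $h$. By the Chernoff bound, a random word in $[b]^W$ agrees with a fixed word in more than $2W/b=\eta W/d$ positions with probability at most $e^{-W/(3b)}$. A greedy choice therefore gives $t\ge e^{W/(3b)}$ words, any two of which agree in at most $\eta W/d$ positions.

Write each letter as a unit vector in $\{0,1\}^b$. This gives $t$ vectors $u\in\{0,1\}^{bW}$, which we use as indices. They satisfy $\langle u,u\rangle=W$, and $\langle u,u'\rangle\le\eta W/d$ for $u\ne u'$.

Let $P=dW$, $Z=\mathbb Z_P^{bW}$, $N=|Z|$ and $X=\{0,\dots,d-1\}\times Z$. Since $\log N=\Theta(W\log W)$, we have $N^{\Omega(1/\log\log N)}\le t\le N$. Define
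$$E_u=\big\{\{(r,\,x+ru):0\le r<d\}\ :\ x\in Z\big\},$$
$$S_u=\big\{(r,x)\ :\ (\langle x,u\rangle-rW)\bmod P\in[0,(1+\eta)W)\big\}.$$
Each $E_u$ is a perfect matching. For uniform $x$, the value $\langle x,u\rangle$ is uniform in $\mathbb Z_P$, so $|S_u|=(1+\eta)N$.

1. Two vertices of an edge determine $(r'-r)u$ modulo $P$. Since $0<|r'-r|<P$ and $u$ is a 0/1 vector, they determine $u$, and then $x$.

2. Along an edge of $E_u$, the value $\langle x+ru,u\rangle-rW=\langle x,u\rangle$ does not depend on $r$. So the edge lies either inside $S_u$ or outside it.

3. Consider the edge of $E_{u'}$ with base point $x$, and let $\xi=\langle x,u\rangle\bmod P$. Its vertex with first coordinate $r$ lies in $S_u$ exactly when
$$\big(\xi-rW+r\langle u',u\rangle\big)\bmod P\in[0,(1+\eta)W).$$
Here $0\le r\langle u',u\rangle<\eta W$, so the condition holds for $r=\lfloor\xi/W\rfloor$. The condition also forces $\xi-rW$ to lie in the open arc $(-\eta W,(1+\eta)W)$ modulo $P$, which has length at most $2W$. When $d=3$, such an arc cannot contain all three points $\xi$, $\xi-W$ and $\xi-2W$. ∎
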